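# Near-Optimal Subspace Embeddings for Gaussian Process Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Munteanu, Nayebi and Poloczek (2019) proved that an ε-subspace embedding changes the mean and variance of a Gaussian process with linear kernel by an additive $O(\varepsilon)$. We prove relative error bounds for the nonlinear kernels used in Bayesian optimization. They hold for all designs of $n$ points, with or without noise. For Matérn kernels we determine the worst-case error of every embedding of small distortion up to a factor $O(\log n)$. On an active subspace of dimension $d_e$, the worst-case error is of order $\varepsilon\sqrt{d_e}$ up to logarithms, whereas comparing spectral densities gives $\varepsilon d_e$. Consequently, hashing to $O(d_e^2\log^2 n/\eta^2)$ dimensions achieves relative error $\eta$, and every oblivious linear embedding of $\mathbb R^D$ needs $\Omega(\min\{D,d_e^2/\eta^2\})$ dimensions. The method extends to all scale mixtures of Gaussians, with the optimal dependence on $n$ and on the noise level.

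## 1. Introduction

Bayesian optimization (BO) chooses its evaluations from the posterior mean and variance of a Gaussian process (GP). In high dimension one often assumes that the objective depends only on an unknown active subspace, and works in a random embedding (Wang et al., 2016). Munteanu et al. (2019) proposed a hashing embedding, HeSBO, for this purpose. Their main result (Theorem 2 there) concerns the noise-free linear kernel. For a design matrix $X$ and data $f$, every ε-subspace embedding satisfies

$$|\mu(x)-\tilde\mu(x)|\le 5\varepsilon\|x\|\,\|X^-f\|,\qquad |\sigma^2(x)-\tilde\sigma^2(x)|\le 12\varepsilon\|x\|^2. \tag{1}$$

These errors do not shrink with the posterior uncertainty. Moreover, the extension to nonlinear kernels (Corollary 8 there) rests on entrywise approximation of the kernel matrix, which does not control its inverse.

The present paper makes four contributions.

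1. A relative error bound for Matérn kernels. It needs no noise and no assumption on the design, and depends only logarithmically on the number of points (Theorem 4).

2. An extension to all scale mixtures of Gaussians (Theorem 7). Its dependence on the number of points and the noise is optimal for the squared exponential kernel (Proposition 10).

3. A lower bound for each individual embedding that matches Theorem 4 up to logarithms (Theorem 8). It shows that the extension of (1) to radial kernels is false as stated.

4. The optimal target dimension up to logarithms. The hashing embedding attains it (Theorem 9).

**Related Work.** Later work on embeddings for BO studies whether the embedded domain contains an optimum, and how to choose the kernel and the target dimension (Letham et al., 2020; Papenmeier et al., 2022).

The closest results concern misspecified covariances. Cleveland (1971) bounded the effect of projecting with an equivalent inner product. For stationary kernels, equivalence is usually obtained from a bounded ratio of spectral densities (Stein, 1999). For Matérn smoothness $\nu$ this gives relative error $O((\nu+d_e)\varepsilon)$, so even Gaussian embeddings are certified only from dimension of order $d_e^3/\eta^2$. For fixed $\nu$, Theorem 4 saves a factor $\sqrt{d_e/\log n}$ when $\log n\le d_e$.

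For the squared exponential kernel the ratio of densities has no two-sided bound. Capone et al. (2022) obtain a one-sided variance bound whose factor is the product of the length scale ratios. Fiedler et al. (2021) handle entrywise kernel errors with corrections that grow polynomially in $n$. Qaqish et al. (2026) integrate bounds on whitened covariance derivatives along a parameter path, as we do, in an asymptotic study of maximum likelihood.

Our proofs use frequency-independent bounds for exponential sums (Nazarov, 1993; Borwein & Erdélyi, 2006; Chen et al., 2016). Erdélyi et al. (2020) applied such bounds to kernel approximation. The estimate that we use for noisy data is a variant of the ridge leverage bound of Avron et al. (2017).

**Outline.** Sect. 2 fixes the setting and proves the upper bounds. Sect. 3 proves the lower bounds and determines the target dimension. Sect. 4 lists what remains open.

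## 2. Relative Error Embeddings of Gaussian Processes

Sect. 2.1 defines the guarantee and Sect. 2.2 reduces it to a matrix inequality. The main theorem is proved in Sect. 2.3 and extended in Sect. 2.4. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 2.1. The Setting

Let $V\in\mathbb R^{D\times d_e}$ be an orthonormal basis of the active subspace, let $S\in\mathbb R^{d\times D}$, and put $M=V'S'SV$. Let $\bar m$ be the mean of the eigenvalues $m_i$ of $M$. We measure distortion by

$$\varepsilon=\|M-I\|,\qquad \Delta=\|M-I\|_F,\qquad \Delta_0=\|M-\bar mI\|_F .$$

Thus $S$ is an ε-subspace embedding, and $\Delta_0\le\Delta\le\varepsilon\sqrt{d_e}$.

As in the proof of (1), all points lie in the active subspace. We identify $Vx$ with $x\in\mathbb R^{d_e}$. The embedded model evaluates the kernel at the points $SVx$. For the kernels below, this replaces $K(x,y)$ by $K(M^{1/2}x,M^{1/2}y)$.

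Consider a query $x_0$, a design $x_1,\dots,x_n$, data $f\in\mathbb R^n$ and a noise variance $\lambda\ge0$. Let $A=(K(x_i,x_j))_{i,j\ge1}+\lambda I$ and $k=(K(x_0,x_i))_{i\ge1}$. With $A^-$ the pseudoinverse, put

$$\mu=k'A^-f,\qquad \sigma^2=K(x_0,x_0)-k'A^-k,\qquad \|f\|_*=(f'A^-f)^{1/2}.$$

Tildes denote the embedded model. For the noise-free linear kernel, $\|f\|_*$ is the quantity written $\|X^-f\|$ in (1).

**Definition 1.** *Fix $K$, $n$ and $\lambda$. The embedding $S$ is $\eta$-accurate if, for all designs of at most $n$ points, all queries and all data,*

$$e^{-\eta}\sigma^2\le\tilde\sigma^2\le e^{\eta}\sigma^2,\qquad |\mu-\tilde\mu|\le\sinh(\eta)\,\sigma\,\|f\|_* .$$

As in (1), the design may depend on $S$. This is needed in BO, where points are chosen after the embedding is drawn.

We call a kernel *radial* if

$$K(x,y)=\kappa(\|x-y\|^2),\qquad \kappa(u)=\int_0^\infty e^{-su/2}\rho(ds),$$

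for a probability measure $\rho$ on $(0,\infty)$. A point mass gives the squared exponential kernel. The Matérn kernel with smoothness $\nu>0$ and unit length scale has

$$\rho(ds)\propto s^{-\nu-1}e^{-\nu/s}\,ds. \tag{2}$$

The exponential kernel is the case $\nu=1/2$. Length scales do not affect Definition 1, since the points can be rescaled.

### 2.2. From Covariances to Posteriors

Let $G(M)$ be the embedded kernel matrix of $x_0,\dots,x_n$, with $\lambda$ added to the diagonal entries $1,\dots,n$. Write $G=G(I)$. The following lemma is essentially due to Cleveland (1971).

**Lemma 2.** *If $\alpha G\preceq G(M)\preceq\beta G$ with $0<\alpha\le\beta$, then*

$$\alpha\sigma^2\le\tilde\sigma^2\le\beta\sigma^2,\qquad |\mu-\tilde\mu|\le\frac{\beta-\alpha}{2\sqrt{\alpha\beta}}\,\sigma\|f\|_* .$$

*Proof.* We have $\sigma^2=\min\{a'Ga: a_0=1\}$, which gives the first claim. The minimum is attained at $a=(1,-w)$ with $w=A^-k$.

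Define $\tilde a$ and $\tilde w$ likewise. Let $v=\tilde a-a$ and $\theta=(\beta-\alpha)/(\beta+\alpha)$. Since $v_0=0$, optimality gives $a'Gv=\tilde a'G(M)v=0$. Writing $\|v\|_G^2=v'Gv$, we get

$$\|v\|_G^2=\tilde a'\Big(G-\tfrac{2}{\alpha+\beta}G(M)\Big)v\le\theta\|\tilde a\|_G\|v\|_G,\qquad \|\tilde a\|_G^2=\sigma^2+\|v\|_G^2 .$$

Hence $\|v\|_G\le\theta\sigma/\sqrt{1-\theta^2}$. The matrices $A$ and $\tilde A$ have the same range, which contains $w-\tilde w$. Therefore $|(w-\tilde w)'f|\le\|v\|_G\|f\|_*$. □

This already sharpens (1), because $\sigma\le\|x_0\|$ for the linear kernel.

**Corollary 3.** *Let $\varepsilon<1$ and $\lambda\ge0$. For the linear kernel,*

$$|\sigma^2-\tilde\sigma^2|\le\varepsilon\sigma^2,\qquad |\mu-\tilde\mu|\le\frac{\varepsilon}{\sqrt{1-\varepsilon^2}}\,\sigma\|f\|_* .$$

*For the kernel $(x'y+b)^p$ with $b\ge0$, the embedding is $\eta$-accurate with $\eta=-p\log(1-\varepsilon)$.*

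*Proof.* The matrix $(x_i'Mx_j+b)$ lies between $1-\varepsilon$ and $1+\varepsilon$ times $(x_i'x_j+b)$ in the semidefinite order. Entrywise powers preserve the order between positive semidefinite matrices, by the Schur product theorem. Apply Lemma 2. □

### 2.3. The Guarantee for Matérn Kernels

Radial kernels have infinite degree, so the preceding argument does not apply. Our main result shows that a Matérn kernel nevertheless behaves, on any $n$ points, much like a kernel of degree $\log n$.

**Theorem 4.** *Let $K$ be a Matérn kernel with smoothness $\nu>0$, and let $L=(1+\nu)\log(3n)$. For every $\lambda\ge0$, every embedding with $\varepsilon\le1/2$ is $\eta$-accurate with*

$$\eta=C\big(L\varepsilon+\sqrt L\,\Delta_0\big).$$

*The same holds with $\varepsilon\sqrt{\min\{d_e,n\}}$ in place of $\Delta_0$.*

We first make a reduction that is valid for every radial kernel. After a translation, $x_0,\dots,x_n$ lie in a subspace of dimension $r=\min\{d_e,n\}$, and only the compression of $M$ to this subspace matters. Compression increases neither $\|M-tI\|$ nor $\|M-tI\|_F$ for any $t$. We therefore work in $\mathbb R^r$ and keep the original values of $\varepsilon,\bar m,\Delta,\Delta_0$.

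Let $g\sim N(0,I_r)$. For $a\in\mathbb R^{n+1}$ define

$$F(\omega)=\sum_{j=0}^na_je^{\mathrm i\omega'x_j},\qquad \varphi(s)=\mathbb E|F(\sqrt s\,g)|^2,\qquad \Psi(s)=\big(\mathbb E|F(\sqrt s\,g)|^4\big)^{1/2}.$$

Then

$$Q:=a'Ga=\int\varphi\,d\rho+\lambda\sum_{j\ge1}a_j^2 .$$

The first lemma shows that a crude fourth moment bound suffices, since only its logarithm enters.

**Lemma 5.** *Let $K$ be radial, $L\ge1$ and $B\ge0$. Suppose that $\int\Psi\,d\rho\le e^{BL}Q$ for all $a$ and all $x_0,\dots,x_n\in\mathbb R^r$. Then every symmetric $E$ satisfies $e^{-\eta}G\preceq G(e^E)\preceq e^\eta G$ with*

$$\eta=Ce^B\big(L\|E\|+\sqrt L\,\|E\|_F\big).$$

*Proof.* Let $h(g)=(g'Eg-\operatorname{tr}E)/2$. The tail bounds for weighted chi-squared sums (Laurent & Massart, 2000, Lemma 1), applied to the positive and negative parts of $E$, give the standard estimate

$$\|h\|_{2L}:=(\mathbb E|h|^{2L})^{1/(2L)}\le C\big(L\|E\|+\sqrt L\,\|E\|_F\big).$$

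Since $\mathbb E[h(g)e^{\mathrm ig'z}]=-\tfrac12z'Ez\,e^{-\|z\|^2/2}$, we have

$$\frac{d}{dt}\,a'G(e^{tE})a\,\Big|_{t=0}=\int\mathbb E\big[h(g)\,|F(\sqrt s\,g)|^2\big]\rho(ds).$$

Apply Hölder's inequality to the factors $|h|$, $(|F|^2)^{1-1/L}$ and $(|F|^4)^{1/(2L)}$, and then again in $s$. The absolute value of the derivative is at most

$$\|h\|_{2L}\int\varphi^{1-1/L}\Psi^{1/L}d\rho\le\|h\|_{2L}\,Q^{1-1/L}(e^{BL}Q)^{1/L}\le\eta Q .$$

Applying this to the points $e^{tE/2}x_j$ gives $|\frac d{dt}a'G(e^{tE})a|\le\eta\,a'G(e^{tE})a$ for every $t$. Integrate over $[0,1]$. □

Next we bound $F$ pointwise by its mean squares at larger scales. Completing the square shows that, for $0<v<\bar v$, Gaussian densities on $\mathbb R^r$ satisfy

$$\frac{dN(z,vI)}{dN(0,\bar vI)}\le\Big(\frac{\bar v}{v}\Big)^{r/2}\exp\frac{\|z\|^2}{2(\bar v-v)}. \tag{3}$$

**Lemma 6.** *Let $t_j=4j^2r(r+1)$ and $\Phi(s)=\sum_{j=1}^{2n+1}\varphi(t_js)$. Then $\Psi(s_0)\le5\Phi(s)$ whenever $0<s_0\le s$.*

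*Proof.* We claim that for all $\omega,z\in\mathbb R^r$,

$$|F(\omega)|^2\le\sum_{0<|j|\le2n+1}|F(\omega+jz)|^2. \tag{4}$$

This is a discrete form of the shift-invariance argument of Borwein & Erdélyi (2006). The sequences $j\mapsto e^{\mathrm ijz'x_l}$, $0\le l\le n$, span a shift-invariant space $W$ of dimension at most $n+1$. Restrict $W$ to the indices $1,\dots,2n+2$. The orthogonal projection onto the restricted space has trace at most $n+1$, so some diagonal entry, say at $j_0$, is at most $1/2$.

Thus every $u\in W$ satisfies $|u_{j_0}|^2\le\frac12\sum_{j=1}^{2n+2}|u_j|^2$. Equivalently, $|u_{j_0}|^2$ is at most the sum of the other $2n+1$ terms. Taking $u_j=F(\omega+(j-j_0)z)$ proves (4).

Now put $z=2r\sqrt s\,g$ in (4) and take expectations. The $j$-th argument has law $N(\omega,vI)$ with $v=4j^2r^2s$. Use (3) with $\bar v=(1+1/r)v=t_{|j|}s$. Since $(1+1/r)^{r/2}\le2$,

$$|F(\omega)|^2\le4\exp\Big(\frac{\|\omega\|^2}{8rs}\Big)\Phi(s).$$

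For $s_0\le s$ this yields

$$\Psi(s_0)^2\le16\,\Phi(s)^2\,\mathbb Ee^{\|g\|^2/(4r)}=16\Big(1-\frac1{2r}\Big)^{-r/2}\Phi(s)^2\le25\,\Phi(s)^2. \qquad\square$$

*Proof of Theorem 4.* By (2), for $t\ge1$ the density of $ts$ is at most $t^\nu$ times the density of $s$. Hence $\int\varphi(ts)\rho(ds)\le t^\nu Q$. Since $r\le n$, we have $t_j\le(3n)^4$, and so

$$\int\Phi\,d\rho\le(3n)^{1+4\nu}Q\le e^{4L}Q. \tag{5}$$

We pass from $I$ to $\bar mI$ and then to $M$.

*From $I$ to $\bar mI$.* Let $U=\nu/s$. Under $\rho$ it has the Gamma distribution with shape $\nu$ and rate one. Differentiating the density of $e^\tau s$ gives

$$\frac d{d\tau}\,a'G(e^\tau I)a\,\Big|_{\tau=0}=\int(\nu-U)\,\varphi\,d\rho. \tag{6}$$

Markov's inequality gives $\rho([\frac12,\infty))\ge\frac12$. Average Lemma 6 over $s\ge\frac12$ and use (5). This shows that $\varphi(s_0)\le\Psi(s_0)\le10e^{4L}Q$ for all $s_0\le\frac12$.

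Let $T=20L$. Since $L\ge1+\nu$, the event $U>T$ implies $s<\frac12$. Also,

$$\mathbb E[U\mathbf 1_{U>T}]\le4e^{-T/4}\,\mathbb Ee^{U/2}=4\cdot2^\nu e^{-5L}\le4e^{-4L}.$$

Therefore $\int U\varphi\,d\rho\le(T+40)Q$, and (6) is at most $61LQ$ in absolute value. By rescaling the points, the same relative bound holds at every $\tau$. As $|\log\bar m|\le2\varepsilon$, we conclude that

$$e^{-122L\varepsilon}G\preceq G(\bar mI)\preceq e^{122L\varepsilon}G.$$

*From $\bar mI$ to $M$.* Lemma 6 and (5) give $\int\Psi\,d\rho\le5e^{4L}Q\le e^{6L}Q$. Apply Lemma 5 to the points $\sqrt{\bar m}\,x_j$ with $E=\log(M/\bar m)$. The logarithm is 2-Lipschitz on $[\frac12,\frac32]$, so

$$\|E\|\le4\varepsilon,\qquad \|E\|_F\le\min\{2\Delta_0,\,4\varepsilon\sqrt r\}.$$

Combine the two steps and apply Lemma 2. □

### 2.4. Generalization to all Radial Kernels

Inequality (5) used the polynomial tail of $\rho$. For other kernels we obtain the fourth moment bound from the noise, or from the number of points alone.

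**Theorem 7.** *Let $K$ be radial and $L=\min\{n,\log(e+n/\lambda)\}$, with $L=n$ if $\lambda=0$. Every embedding with $\varepsilon\le1/2$ is $\eta$-accurate with*

$$\eta=C\big(L\varepsilon+\sqrt L\,\Delta\big).$$

*The same holds with $\varepsilon\sqrt{\min\{d_e,n\}}$ in place of $\Delta$. In particular, $\eta=CL\varepsilon$ is valid if $\lambda=0$ or $d_e\le L$.*

*Proof.* We verify the hypothesis of Lemma 5, with an absolute constant $B$, for both values in the minimum. The theorem then follows from Lemmas 5 and 2 with $E=\log M$.

*The value $\log(e+n/\lambda)$.* The feature vectors of $K$ have unit norm, so the triangle inequality gives $|a_0|\le(\int\varphi\,d\rho)^{1/2}+\sum_{j\ge1}|a_j|$. By Cauchy–Schwarz,

$$\Psi(s)\le\|a\|_1^2\le(1+4n/\lambda)\,Q .$$

*The value $n$.* We show that $\Psi(s)\le C^n\varphi(s)$. By rescaling we may take $s=1$. We use the inequality of Nazarov (1993): if $p(\tau)=\sum_{j=0}^nc_je^{\mathrm i\xi_j\tau}$ has real frequencies $\xi_j$, and $Z\subset[0,1]$ has positive measure, then

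$$\sup_{[0,1]}|p|\le(C/|Z|)^n\sup_Z|p|.$$

Fix $\omega$, and put $p(\tau)=F((1-\tau)g+\tau\omega)$ and $\tau_0=n/(2n+\|\omega\|^2)$. On at least half of $[0,\tau_0]$, the function $|p|^2$ is at most twice its average over that interval. Hence

$$|F(\omega)|^2=|p(1)|^2\le2\Big(\frac{2C}{\tau_0}\Big)^{2n}\frac1{\tau_0}\int_0^{\tau_0}|p(\tau)|^2d\tau .$$

By (3) and $r\le n$, we have $\mathbb E|p(\tau)|^2\le2^ne^{n/3}\varphi(1)$ for $0<\tau\le\tau_0$. Moreover, $1/\tau_0\le16e^{\|\omega\|^2/(16n)}$. Thus $|F(\omega)|^2\le C^ne^{\|\omega\|^2/8}\varphi(1)$. Square this and use $\mathbb Ee^{\|g\|^2/4}=2^{r/2}$. □

## 3. Lower Bounds

In this section $0\le\lambda\le1$, and $c_\kappa$ denotes positive constants that depend only on the kernel. We use that $J$ equal observations at one point are equivalent, for $\mu$, $\sigma$ and $\|f\|_*$, to one observation with noise variance $\lambda/J$.

**Dependence on the Embedding.** Let $\operatorname{err}(S)$ be the supremum of $|\mu-\tilde\mu|/\|f\|_*$ over designs of at most $n$ points, queries and data with $\|f\|_*>0$. This is an additive error, as in (1). For radial kernels $\sigma\le1$, so $\eta$-accuracy implies $\operatorname{err}(S)\le\sinh\eta$.

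**Theorem 8.** *Let $K$ be radial and $n\ge2d_e$. Every $S$ satisfies $\operatorname{err}(S)\ge c_\kappa\min\{1,\varepsilon\}$. If $\varepsilon\le1/2$, then*

$$\operatorname{err}(S)\ge c_\kappa(\varepsilon+\Delta_0).$$

*For the squared exponential kernel, $\Delta_0$ can be replaced by $\Delta$.*

*Proof.* The function $\kappa$ is convex and strictly decreasing. Hence there is $\gamma>0$ with $|\kappa(u)-\kappa(v)|\ge\gamma|u-v|$ on $[0,4]$. Let $e_i$ be an orthonormal eigenbasis of $M$.

First observe the value $1+\lambda$ at the origin and query $e_i$. Then $\mu=\kappa(1)$, $\tilde\mu=\kappa(m_i)$ and $\|f\|_*^2\le2$. This proves the first claim.

Now let $\varepsilon\le1/2$. Observe the origin $d_e$ times, so that its noise variance becomes $\lambda_0=\lambda/d_e$. Observe each point $e_i/\sqrt{m_i}$ once. Take the data $1+\lambda_0$ at the origin and $\kappa(1/m_i)$ at the other points. After merging the repeated observations, this is the column of $A$ that belongs to the origin. Therefore $\mu(x)=\kappa(\|x\|^2)$ is an even function, and $\|f\|_*^2=1+\lambda_0\le2$.

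We show that $\tilde\mu$ is far from even. In the embedded model the nonzero design points are orthonormal. Conditioning on the observation at the origin leaves the residuals $b_i=\kappa(1/m_i)-\kappa(1)$ and the positive definite covariance

$$\Sigma=\big(1+\lambda-\kappa(2)\big)I+\Big(\kappa(2)-\frac{\kappa(1)^2}{1+\lambda_0}\Big)\mathbf 1\mathbf 1'.$$

For a unit vector $\xi$, the queries $x_\pm=\pm M^{-1/2}\xi$ have the same covariance with the origin. Consequently,

$$\tilde\mu(x_+)-\tilde\mu(x_-)=z'\Sigma^{-1}b,\qquad z_i=\vartheta(\xi_i),\qquad \vartheta(t)=\kappa(2-2t)-\kappa(2+2t). \tag{7}$$

On $[-1,1]$ the function $\vartheta$ is odd, continuous and strictly increasing, with $|\vartheta(t)|\ge4\gamma|t|$. Given any unit vector $v$, put $\xi_i=\vartheta^{-1}(\tau v_i)$ and increase $\tau$ from zero until $\|\xi\|=1$. Then $z=\tau v$ with $\tau\ge4\gamma$. So we can give $z$ any direction.

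Let $b^\circ$ be the projection of $b$ onto $\mathbf 1^\perp$. Since $|b_i-b_j|\ge\frac49\gamma|m_i-m_j|$, summing squares over all pairs gives $\|b^\circ\|\ge\frac49\gamma\Delta_0$. If $\Delta_0>0$, choose $v=b^\circ/\|b^\circ\|$. This is an eigenvector of $\Sigma$ with eigenvalue at most 2, so (7) is at least $\frac89\gamma^2\Delta_0$. Because $\mu$ is even, one of the two queries has at least half of this error.

For the squared exponential kernel, $\kappa(2)=\kappa(1)^2$ and hence $\|\Sigma\|\le3$. Choose $v=b/\|b\|$ and use $\|b\|\ge\frac49\gamma\Delta$. □

For a fixed Matérn kernel, $n\ge2d_e$ and $\varepsilon+\Delta_0\le1/2$, the best accuracy of $S$ thus lies between constant multiples of $\varepsilon+\Delta_0$ and $(\varepsilon+\Delta_0)\log n$.

If half of the eigenvalues equal $1+\varepsilon$ and half equal $1-\varepsilon$, then $\Delta_0=\varepsilon\sqrt{d_e}$. The queries above have norm at most $\sqrt2$. Hence the dimension-free bound on the mean in Corollary 8 of Munteanu et al. (2019), with $\|X^-f\|$ read in feature space, fails for the exponential, squared exponential and Matérn kernels.

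**Dependence on the Target Dimension.** The count-sketch used in HeSBO has one entry $\pm1$ in each column. The rows of these entries are uniform and pairwise independent. The signs are uniform, 4-wise independent and independent of the rows.

For the linear kernel, count-sketch needs dimension quadratic in $d_e$, while Gaussian matrices need only linear dimension. For radial kernels the quadratic cost is unavoidable.

**Theorem 9.** *Let $K$ be radial, and let $L$ be as in Theorem 7, or as in Theorem 4 if $K$ is Matérn.*

1. *For $\eta,\delta\in(0,1)$, count-sketch with $d\ge Cd_e^2L^2/(\eta^2\delta)$ is $\eta$-accurate with probability at least $1-\delta$.*
2. *Let $d_e\ge2$, $n\ge2d_e$ and $0<\eta\le c_\kappa$. Suppose that a random $d\times D$ matrix $S$ satisfies, for every fixed $V$, $\operatorname{err}(S)\le\eta$ with probability at least $1/2$. Then $d\ge c_\kappa\min\{D,\,d_e^2/\eta^2\}$.*

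*Proof.* For count-sketch, $\mathbb E\Delta^2\le(d_e^2+d_e)/d$ (Nelson & Nguyen, 2013). Since $\varepsilon,\Delta_0\le\Delta$, part 1 follows from Markov's inequality and Theorem 4 or 7.

For part 2 we need a small-ball estimate. Let $H\succeq0$ have trace one and let $g$ be standard Gaussian in $\mathbb R^N$. Then

$$\Pr(g'Hg\le u)\le e^{1/2}\,\mathbb Ee^{-g'Hg/(2u)}\le\sqrt{eu}.$$

Also $\Pr(\|g\|^2>40N)\le1/40$. So there is an absolute $\theta>0$ such that a uniform unit vector $v$ has $v'Hv\ge2\theta/N$ with probability at least $19/20$. Suppose each of the $l$ columns of a matrix $Y$ is a uniform unit vector. Markov's inequality, applied to the number of exceptional columns, gives for every $H\succeq0$

$$\Pr\big(\operatorname{tr}Y'HY\ge\theta l\operatorname{tr}H/N\big)\ge9/10. \tag{8}$$

Draw $V$ uniformly at random. By Theorem 8 and averaging, there is a fixed $S$ for which the event

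$$\mathcal E=\{\varepsilon\le1/2,\ \Delta_0\le\eta/c_\kappa\}$$

has probability at least $1/2$. Put $P=S'S$. Then $\operatorname{tr}P/D=\mathbb EM_{11}\ge1/4$. Since $P$ has rank at most $d$, it follows that $\operatorname{tr}P^2\ge D^2/(16d)$.

Let $V_1,V_2$ be disjoint blocks of $l=\lfloor d_e/2\rfloor$ columns of $V$, and let $R=(I-V_1V_1')PV_1$. Apply (8) to $V_1$ with $H=P^2$. Then condition on $V_1$ and apply (8) to $V_2$ with $H=RR'$, in the orthogonal complement of $V_1$. With positive probability, $\mathcal E$ holds together with

$$\|PV_1\|_F^2\ge\frac{\theta lD}{16d},\qquad \|V_2'R\|_F^2\ge\frac{\theta l}{D}\|R\|_F^2 .$$

If $d>\theta D/72$ we are done. Otherwise, since $\|V_1'PV_1\|_F^2\le9l/4$ on $\mathcal E$,

$$\|R\|_F^2=\|PV_1\|_F^2-\|V_1'PV_1\|_F^2\ge\frac{\theta lD}{32d}.$$

The matrix $V_2'R=V_2'PV_1$ is an off-diagonal block of $M$. Therefore $(\eta/c_\kappa)^2\ge\Delta_0^2\ge\theta^2l^2/(32d)$. □

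At constant failure probability and for large $D$, hashing is thus optimal up to a factor $O(\log^2n)$. This holds for each Matérn kernel even without noise, and for each radial kernel when $\lambda\ge n^{-O(1)}$.

**Dependence on the Number of Points.** Finally, we show that the factor $L$ in Theorem 7 cannot be improved. In particular, the logarithmic noise-free bound of Theorem 4 has no analogue for the squared exponential kernel.

**Proposition 10.** *Let $K$ be squared exponential, and let $L$ from Theorem 7 exceed a suitable absolute constant. For $M=(1+\varepsilon)I$ and all sufficiently small $\varepsilon>0$, both the variance bound and the mean bound of Definition 1 fail with $\eta=cL\varepsilon$.*

*Proof.* Let $\kappa(u)=e^{-u/2}$ and $M=tI$. Dots denote derivatives at $t=1$. Take $x_j=j/\sqrt J$ on a line, for $0\le j\le J$, at first without noise. The kernel entries are $q^{(i-j)^2/2}$ with $q=e^{-t/J}$. The optimal predictor is given by the classical Rogers–Szegő formula, which we verify. Define $a$ by

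$$\sum_{j=0}^Ja_jq^{j^2/2}y^j=\prod_{l=1}^J(1-q^ly).$$

Then $a_0=1$, and $(G(M)a)_i=q^{i^2/2}\prod_l(1-q^{l-i})$ vanishes for $1\le i\le J$. So $a=(1,-w)$ is optimal, and

$$\sigma^2=\sigma_J^2:=\prod_{l=1}^J(1-q^l),\qquad w_1=\sum_{l=1}^Jq^{l-1/2},\qquad |a_j|\le\binom Jj .$$

Differentiating gives

$$\frac{d}{dt}\log\sigma^2\Big|_{t=1}=\sum_{l=1}^J\frac{l/J}{e^{l/J}-1}\ge\frac J2,\qquad |\dot w_1|\ge\frac J{2e}. \tag{9}$$

We now add a noise variance $\lambda_0$. At $t=1$ we have $\sigma_J^2\ge J!/(2J)^J\ge(2e)^{-J}$. The predictors from $j<J$ points with the same spacing have variances $\sigma_j^2\ge\sigma_J^2$. Their residuals form a Gram–Schmidt basis for the design, so $\|A^{-1}\|\le J(8e)^J$. Noise only decreases $\|A^{-1}\|$ and $\sigma^{-2}$.

The $\lambda_0$-derivatives of the two quantities in (9) are sums of boundedly many products, of bounded length, of $A^{-1},\dot A,k,\dot k$ and $\sigma^{-2}$. They are therefore at most $C^J$ in absolute value. Also $\sigma^2\le\sigma_J^2+4^J\lambda_0$. Hence there is an absolute $C_1$ such that, for $\lambda_0\le C_1^{-J}$, the bounds (9) hold with halved right-hand sides and $\sigma^2\le2\sigma_J^2$.

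Choose the data $f=A\dot w$. The feature vector of $x_1$ has distance $\sigma_{J-1}$ from the span of those of $x_2,\dots,x_J$. Thus

$$|\dot\mu|/\|f\|_*=(\dot w'A\dot w)^{1/2}\ge|\dot w_1|\,\sigma_{J-1}\ge cJ\sigma .$$

Finally, take $J=\lfloor c_1L\rfloor$ and repeat each design point $\lfloor n/J\rfloor$ times. Then $\lambda_0\le2J\lambda/n\le8Je^{-L}\le C_1^{-J}$ if the absolute constant $c_1$ is small enough. □

## 4. Conclusion

For radial kernels, the effect of an embedding on the posterior depends on its Frobenius distortion as well as on its spectral distortion. Count-sketch controls both at once. It therefore gives relative error guarantees for all designs at a nearly optimal target dimension.

We have not determined the exact logarithmic factors in Theorems 4 and 9. The lower bound of Theorem 8 concerns the mean, and the variance alone may be more stable. Like (1), our results compare two models with the same kernel on the active subspace. They do not address whether the embedded search domain contains an optimizer.

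## References

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In *ICML*, 2017.

Borwein, P. and Erdélyi, T. Nikolskii-type inequalities for shift invariant function spaces. *Proc. Amer. Math. Soc.*, 134, 2006.

Capone, A., Lederer, A., and Hirche, S. Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications. In *ICML*, 2022.

Chen, X., Kane, D. M., Price, E., and Song, Z. Fourier-sparse interpolation without a frequency gap. In *FOCS*, 2016.

Cleveland, W. S. Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. *Ann. Math. Statist.*, 42, 1971.

Erdélyi, T., Musco, C., and Musco, C. Fourier sparse leverage scores and approximate kernel learning. In *NeurIPS*, 2020.

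Fiedler, C., Scherer, C. W., and Trimpe, S. Practical and rigorous uncertainty bounds for Gaussian process regression. In *AAAI*, 2021.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

Letham, B., Calandra, R., Rai, A., and Bakshy, E. Re-examining linear embeddings for high-dimensional Bayesian optimization. In *NeurIPS*, 2020.

Munteanu, A., Nayebi, A., and Poloczek, M. A framework for Bayesian optimization in embedded subspaces. In *ICML*, 2019.

Nazarov, F. L. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5(4):3–66, 1993.

Nelson, J. and Nguyen, H. L. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*, 2013.

Papenmeier, L., Nardi, L., and Poloczek, M. Increasing the scope as you learn: Adaptive Bayesian optimization in nested subspaces. In *NeurIPS*, 2022.

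Qaqish, A., Banerjee, S., and Li, D. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080, 2026.

Stein, M. L. *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, 1999.

Wang, Z., Hutter, F., Zoghi, M., Matheson, D., and de Freitas, N. Bayesian optimization in a billion dimensions via random embeddings. *J. Artif. Intell. Res.*, 55:361–387, 2016.
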